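\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\x}{\mathbf x}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\ev}{\mathsf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\User}{\textnormal{\textsc{User}}}
\newcommand{\Thr}{\textnormal{\textsc{Threshold}}}
\newcommand{\Single}{\textnormal{\textsc{Single}}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Bern}{Bern}

\title{The Value of a Sample under User-level\\ Local Differential Privacy}
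\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under user-level local differential privacy (LDP), each of $n$ users holds $m$ samples and protects all of them with one budget $\eps\le1$. Acharya, Liu and Sun showed that, for estimating a discrete distribution, such a user is worth $m$ users with one sample. For other problems the same user is worth much more. We prove an exchange law that holds for \emph{every} statistical task. Up to polylogarithmic factors, $n$ such users can simulate, and can be simulated by, $nm\eps^2$ single-sample users who each answer one yes/no question by randomized response with budget about $\ln m$. Moreover, a user never needs to do more than compare a sum over its samples with a threshold. The law holds on any $\chi^2$-ball of radius $O(1/m)$, with no dependence on the alphabet size $k$. It holds on the whole simplex once $n\eps^2\ge k^2$. Both conditions are sharp: at radius $B/m$ the worst-case overhead is $e^{\Theta(B)}$, and $k^2$ cannot be lowered by more than polylogarithmic factors. In particular, single-sample lower bounds transfer to user-level protocols as a black box.
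\end{abstract}

\section{Introduction}

A device that takes part in a private data collection usually holds many records. User-level local differential privacy asks the device to protect all of them together before it sends anything. More records give the device a better view of the population, but its message must remain as noisy as if it held one.

Acharya, Liu and Sun~\cite{ALS} determined the outcome of this trade-off for learning a distribution on $k$ symbols. At high privacy, $n$ users with $m$ samples each do as well as $nm$ users with one sample, and no better. The same factor $m$ has since been found for bounded means and smooth densities. It is not universal: heavy-tailed means can gain a factor $m^2$, and sparse means can gain far more~\cite{KBY,Zhao}. Each of these results has its own protocol and its own lower bound. The lower bounds have to account for every nonlinear statistic of $m$ samples, such as a collision count, that no single-sample user could compute. This leads to the question we study.

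\begin{center}
\emph{Is there one exchange rate between samples and users\\ that is valid, in both directions, for all statistical tasks?}
\end{center}

We show that there is, and we determine where it applies. One user who answers a question about $m$ samples and lies with probability $1/4$ is equivalent to $m$ users who each answer a question about one sample and lie with probability $1/(4m)$. The equivalence is amortized over the users of a protocol and holds up to polylogarithmic factors. It reproduces the distribution of the entire transcript, so it covers estimation, testing, selection and optimization at once.

\paragraph{Organization.} Section~\ref{sec:setup} defines the models and Section~\ref{sec:results} states the results. Section~\ref{sec:blocks} develops the subroutines, Section~\ref{sec:main} gives the main simulation, and Section~\ref{sec:lower} proves sharpness. The appendices contain the remaining proofs.

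\subsection{Problem setup and preliminaries}\label{sec:setup}

Let $\Delta_k$ be the set of distributions on $[k]$, $k\ge2$. All samples are drawn independently from an unknown $\p\in\Delta_k$. We write $\p f=\E_{X\sim\p}f(X)$ and $\chi^2(\p\|\q)=\sum_x(\p(x)-\q(x))^2/\q(x)$.

A channel $W$ on $[k]^m$ is $\eps$-LDP if $W(S\mid\x)\le e^\eps W(S\mid\x')$ for all inputs $\x,\x'$ and all events $S$. As in~\cite{ALS}, protocols are sequentially interactive. Each user speaks once, through a channel that the server chooses from the earlier messages and a random seed.

\begin{definition}
Fix $m\ge1$ and $0<\eps\le1$. For an integer $s\ge1$, called the \emph{size}, we consider three classes of protocols.
\begin{itemize}
\item $\User(s)$. There are $\lceil s/\eps^2\rceil$ users with $m$ samples each. They use arbitrary $\eps$-LDP channels.
\item $\Thr(s)$. The users are the same, but each is only asked whether $\sum_{j=1}^m f(X_j)\ge c$, for a function $f$ and a number $c$ chosen by the server. The answer is flipped with probability $1/(e^\eps+1)$.
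\item $\Single(s)$. There are $sm$ users with one sample each. Each sends one bit, through a channel with $W(1\mid x)\in[\frac1{4m},1-\frac1{4m}]$ for all $x$.
\end{itemize}
\end{definition}

Thus a $\Single$ user answers a possibly randomized yes/no question and flips the answer with probability $1/(4m)$. This is $\ln(4m)$-LDP.

\begin{definition}
A protocol $\Pi'$ \emph{simulates} $\Pi$ on $\mathcal P\subseteq\Delta_k$ with error $\beta$ if, for every $\p\in\mathcal P$, the output of $\Pi'$ is within total variation distance $\beta$ of the transcript of $\Pi$, including its seed.
\end{definition}

If $\Pi$ solves a task on $\mathcal P$, then so does $\Pi'$, with success probability lower by at most $\beta$.

The letters $c,C$ denote positive absolute constants. All Hilbert spaces are finite-dimensional, and $\|\cdot\|$ is their norm. Multilinear forms carry the Hilbert--Schmidt norm. A numerical subscript denotes a moment: $\|Z\|_r=(\E\|Z\|^r)^{1/r}$. We use Burkholder's inequality~\cite{Burk}: for Hilbert-valued martingale differences $d_t$ and $r\ge2$,
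\begin{equation}\label{eq:burk}
\Big\|\sum_t d_t\Big\|_r\le r\,\Big\|\Big(\sum_t\|d_t\|^2\Big)^{1/2}\Big\|_r .
\end{equation}
In particular, an average of $N$ independent centered variables with $\|\cdot\|_r\le a$ has $\|\cdot\|_r\le ra/\sqrt N$. We also use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $O(1)$ and with total variance $O(1)$, has $\|\cdot\|_r=O(r)$.

\section{Prior work and our results}\label{sec:results}

For $\eps<1$ and $n\ge Ck\log(m)/\eps^2$, the minimax total variation risk of estimating $\p$ is $\Theta(k/\sqrt{nm\eps^2})$~\cite{ALS}. That work builds on a study of communication constraints~\cite{ACLST21}. Kent, Berrett and Yu~\cite{KBY} and Zhao et al.~\cite{Zhao} treat further estimation problems one at a time. Canonne, Gentle and Singhal~\cite{CGS} test uniformity at distance $\alpha$ with $O(k/(m\alpha^2\eps^2))$ users. In the central model there are generic transformations from item-level to user-level algorithms~\cite{Bun,GKKMMZ}.

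Our main concern is the opposite direction, which limits what additional samples can do. The general results we know of in this direction concern statistical queries. Blum, Kalai and Wasserman~\cite{BKW} reduce $m$-wise queries to unary ones for weak learning. Feldman and Ghazi~\cite{FG} do so for all tasks on families with $\p\le\gamma\q$. Their overhead is exponential in $m\log\gamma$, and polynomial in $m$ and the inverse tolerance. Together with the equivalence between LDP and statistical queries~\cite{KLNRS}, this loses polynomial factors in $n$ and $m$, so it does not determine an exchange rate.

\paragraph{Our results.} For $\q\in\Delta_k$ and $B\ge1$, let
\[
\cB(\q,B)=\{\p\in\Delta_k:\ m\,\chi^2(\p\|\q)\le B\}.
\]
When $B$ is a constant, the data of one user carry only a bounded amount of evidence against $\q$.

\begin{theorem}\label{thm:main}
Let $\beta\in(0,1/2]$. Every protocol of size $s$ in one of the models $\User$, $\Thr$, $\Single$ can be simulated on $\cB(\q,B)$ with error $\beta$, in each of the other two, by a protocol of size at most
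\[
s\cdot\Big(\frac{e^B\log(2sm/\eps)}{\beta}\Big)^{C}.
\]
\end{theorem}

The bound does not involve $k$ or $\q$. With enough users, no restriction on $\p$ is needed.

\begin{theorem}\label{thm:global}
The same simulations exist on all of $\Delta_k$, with size at most $(s+k^2)\big(\log(2skm/\eps)/\beta\big)^C$.
\end{theorem}

In these regimes every user-level protocol can be replaced by one that asks only threshold questions, the kind used in the refinement stage of~\cite{ALS}. The next result shows that the conditions, and the budget of the $\Single$ users, are needed.

\begin{theorem}\label{thm:lower}
Upper bounds below hold with success probability $9/10$, and lower bounds for success probability $2/3$.
\begin{enumerate}
\item[(a)] For $B\ge32$ and $m\ge4B$, there is a testing problem on some $\cB(\q,B)$ that has size $O(1)$ in $\User$ and requires size $e^{\Omega(B)}$ in $\Single$.
\item[(b)] For even $k$, $m\ge4k$ and $1\le s\le k^2$, there is an estimation problem on $\Delta_k$ that has size $s\log^C(m/\eps)$ in $\User$ and requires size $\Omega(k\sqrt s)$ in $\Single$.
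\item[(c)] For all $m$ and $s$, there is a testing problem on some $\cB(\q,1)$ that has size $O(s)$ in $\User$ and requires $\Omega(sm^2e^{-\eps'})$ single-sample users under $\eps'$-LDP, for every $\eps'>0$.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Regime & Number of $\Single$ users that one user is worth & Theorem\\
\hline
$m\chi^2=O(1)$, any $k$ & $\widetilde\Theta(m)$, for every task & \ref{thm:main}\\
$m\chi^2\le B$, any $k$ & $\widetilde\Theta(m)\,e^{\Theta(B)}$, in the worst case & \ref{thm:main}, \ref{thm:lower}(a)\\
All of $\Delta_k$, $n\ge k^2$ & $\widetilde\Theta(m)$, for every task & \ref{thm:global}\\
All of $\Delta_k$, $n<k^2$ & $\widetilde\Omega(mk/\sqrt n)$, for some task if $m\ge4k$ & \ref{thm:lower}(b)\\
\hline
\end{tabular}
\caption{The value of a user with $m$ samples at $\eps=1$. Tildes hide polylogarithmic factors.}
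\end{table}

The restriction of $\Single$ to one bit is also needed. With longer messages and $3\le m\le k$, a group of $sm$ users with budget $\ln m$ learns $\p$ to error $O(k/(m\sqrt s))$~\cite{YB}. This beats the lower bound of~\cite{ALS} for $\User(s)$ by a factor $\sqrt m$.

\paragraph{Scope.} Our simulators are interactive even when the original protocol is not, and we make no claim about their running time. We do not treat large $\eps$, or protocols in which a user speaks several times.

\subsection{Connection to item-level LDP}

We can also compare with ordinary single-sample users, whose budget does not grow with $m$.

\begin{corollary}\label{cor:item}
Let $K$ be a factor of the form $(e^B\log(2sm/\eps)/\beta)^C$. The following simulations exist on $\cB(\q,B)$ with error $\beta$.
\begin{enumerate}
\item[(i)] Every $1$-LDP protocol with $sm$ single-sample users can be simulated in $\User(Ks)$.
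\item[(ii)] Every protocol in $\User(s)$ can be simulated by a $1$-LDP protocol with $Ksm^2$ single-sample users.
\item[(iii)] Suppose that $\p/\q-1$ lies in a known linear space $V$ on which $(\q v^2)^{1/2}\le\lambda\,\q|v|$. Then $K\lambda^2sm$ users suffice in (ii).
\end{enumerate}
\end{corollary}

So for constant $B$ and $\eps$, a user with $m$ samples is worth between $m$ and $m^2$ ordinary users. The upper end is attained in Theorem~\ref{thm:lower}(c). Under the condition in (iii) with constant $\lambda$, the factor $m$ of~\cite{ALS} is correct for every task. By hypercontractivity, this condition holds for densities of bounded degree on the Boolean cube, in any dimension.

Theorem~\ref{thm:main} also transfers lower bounds. For example, $\Omega(k/\alpha^2)$ one-bit single-sample users are needed to distinguish the uniform distribution from its Paninski perturbations, which have $\chi^2=O(\alpha^2)$~\cite{ACLST22}. For $m\le1/\alpha^2$ we obtain $\lceil n\eps^2\rceil=\widetilde\Omega(k/(m\alpha^2))$ at user level, which matches~\cite{CGS}.

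\subsection{Our approach}

The hard part is to simulate $\User$ with single samples. Write $\p=\q(1+\sqrt{B/m}\,\theta)$, so that $\theta$ lies in the unit ball of $L_2(\q)$. Roughly, $m$ single-sample users provide one noisy linear measurement of $\theta$. A user with $m$ samples provides a coin whose bias $F(\theta)$ is a polynomial of degree up to $m$. We must simulate $s$ such coins, chosen adaptively, with about $s$ linear measurements. Two facts make this possible.

\begin{observation}
A question has few important directions. There is an operator $M\succeq0$ of bounded trace with $|F(u)-F(v)|\le\|M^{1/2}(u-v)\|$ on the unit ball.
\end{observation}

\begin{observation}
A polynomial can be evaluated one factor at a time. After an estimate of $\theta$ is substituted into one argument of a multilinear form, the remaining form is known, and the next measurements can be adapted to it.
\end{observation}

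One question can pay only for its few most important directions. Ignoring the others causes a bias that accumulates over the protocol. A block of $2^j$ questions can pay for about $2^j$ directions, and what it ignores has bounded total effect on that block. We therefore split each question into pieces, one for each dyadic time scale. The pieces at scale $j$ are left out at first. They are put back by one rejection step at the end of each block of length $2^j$. Rejections are rare, so the steps can be nested at constant overhead.

\paragraph{Connection to earlier techniques.} Reducing an LDP message to coin tosses follows~\cite{KLNRS,BS}. Rejection sampling on blocks that carry little information comes from interactive compression~\cite{BBCR,BM}, and telescoping over scales from multilevel Monte Carlo~\cite{Giles}. For quadratic functionals, adapting a second private stage to the first appears in~\cite{BRS,GKKMS}. Lemma~\ref{lem:ridge} is a potential argument of the kind used for online ridge regression~\cite{AW}, and Lemma~\ref{lem:reject} uses color coding~\cite{AYZ}. The new steps are the estimator for polynomials of any degree (Lemma~\ref{lem:poly}) and the decomposition across time scales that makes it affordable (Section~\ref{sec:main}).

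\section{Algorithms for linear measurements}\label{sec:blocks}

Fix the parameters of Theorem~\ref{thm:main}, and discard the symbols with $\q(x)=0$. Let $\cH=L_2(\q)$ and $\theta=\sqrt{m/B}\,(\p/\q-1)$. Then
\[
\|\theta\|\le1,\qquad \p f-\q f=\sqrt{B/m}\,\ip f\theta .
\]
Let $\ev_x=\mathbf 1_x/\q(x)$, so that $\ip f{\ev_x}=f(x)$. Put
\[
\ell=2\Big\lceil C_0\Big(B+\log\frac{2sm}{\eps\beta}\Big)\Big\rceil,\qquad \Lambda=C_1\ell^3e^{2B}/\beta ,
\]
where first $C_1$ and then $C_0$ is a sufficiently large constant. We write $a\lesssim b$ for $a\le\Lambda^Cb$. An error is \emph{negligible} if it is at most $(sm\Lambda/\eps)^Ce^{-\ell/2}$. None of the exponents will depend on $C_0$. Each simulation incurs at most $(sm\Lambda/\eps)^C$ negligible errors in expectation, so their total is below $\beta/10$.

\subsection{Linear coins}

For a function $h$ from $[k]$ to a Hilbert space, define
\[
\cost(h)=\q\|h\|^2+\frac1m\big(\q\|h\|^\ell\big)^{2/\ell},
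\]
where $\q\|h\|^r=\sum_x\q(x)\|h(x)\|^r$. For a linear map $H$ on $\cH$, let $\cost(H)$ be the cost of $x\mapsto H\ev_x$. Its first term equals $\|H\|_{\rm HS}^2$. If $h$ is random, Minkowski's inequality and Fubini's theorem give
\begin{align}
\|\cost(h)\|_{\ell/2}&\le\cost(a)\quad\text{whenever }\|h(x)\|_\ell\le a(x)\text{ for all }x,\label{eq:c1}\\
\|\cost(h)\|_{\ell/2}&\le\big\|\,\q\|h\|^2\big\|_{\ell/2}+\frac1m\max_x\|h(x)\|_\ell^2.\label{eq:c2}
\end{align}

A \emph{linear coin} for $f\in\cH$ with $\cost(f)\le1$ is a fresh random sign with mean $\ip f\theta/2$. All our simulations pass through this ideal oracle.

\begin{proposition}\label{prop:user}
A protocol in $\User(s)$ can be simulated with error $\beta/2$ using $\lesssim s$ linear coins in expectation.
\end{proposition}

\begin{proposition}\label{prop:single}
The same holds for a protocol in $\Single(s)$.
\end{proposition}

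\begin{proposition}\label{prop:coin}
One linear coin can be simulated with negligible error at size $\ell^C$, both in $\Thr$ and in $\Single$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every $\Thr$ protocol is a $\User$ protocol. Apply Proposition~\ref{prop:user} or~\ref{prop:single}, and stop if the number of coins exceeds $10/\beta$ times the bound on its expectation. This adds error at most $\beta/10$. Then implement each coin by Proposition~\ref{prop:coin}. The size is $\Lambda^Cs$, which has the stated form.
\end{proof}

We prove Proposition~\ref{prop:user} in Section~\ref{sec:main} and the other two in Appendix~\ref{app:easy}. The following fact turns estimates into coins.

\begin{lemma}[Rounding]\label{lem:round}
Suppose $\E Z=\mu$, $[\mu-d,\mu+d]\subseteq[0,1]$ and $\|Z-\mu\|_\ell\le d/e$. A bit whose conditional mean is $Z$ clipped to $[0,1]$ is within total variation distance $e^{-\ell}$ of $\Bern(\mu)$.
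\end{lemma}
\begin{proof}
Clipping changes the mean by at most $\E|Z-\mu|\mathbf 1\{|Z-\mu|>d\}\le d^{1-\ell}\E|Z-\mu|^\ell\le e^{-\ell}$.
\end{proof}

\subsection{Estimating a polynomial}

The \emph{price} of a procedure is $\|N\|_{\ell/2}$, where $N$ is the number of linear coins it uses. For any $f\ne0$, toss $\lceil4\cost(f)\rceil$ coins for $f/\sqrt{\cost(f)}$ and multiply their average by $2\sqrt{\cost(f)}$. This \emph{basic estimate} of $\ip f\theta$ is unbiased and has $1$-subgaussian error. For $f=0$ we take it to be zero.

\begin{lemma}\label{lem:vector}
Let $H$ be a linear map from $\cH$ to a Hilbert space. At price $\lesssim1+\cost(H)$, one can produce an unbiased estimate $Y$ of $H\theta$ with $\|\ip w{Y-H\theta}\|_\ell\le\|w\|$ for every fixed $w$.
\end{lemma}
\begin{proof}
Let $\sigma^2=1+\cost(H)$, so $\|H\theta\|\le\sigma$. Draw a standard Gaussian vector $g$ and set $f(x)=\ip g{H\ev_x}/\sigma$. By~\eqref{eq:c1}, $\|\cost(f)\|_{\ell/2}\le\ell$. Let $y$ be the basic estimate of $\ip f\theta=\ip g{H\theta}/\sigma$. It has price $O(\ell)$, and $\|y\|_{2\ell}\le C\sqrt\ell$. The vector $\sigma yg$ has mean $H\theta$, and $\|\ip w{\sigma yg}\|_\ell\le C\ell\sigma\|w\|$ by Cauchy--Schwarz. Average $\lceil C\ell^4\sigma^2\rceil$ independent copies and use~\eqref{eq:burk}.
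\end{proof}

For an $r$-linear form $G$, we write $G(u,\cdot)$ for the $(r-1)$-linear form obtained by fixing its first argument.

\begin{lemma}\label{lem:poly}
Let $G$ be a symmetric $r$-linear form on $\cH$, $1\le r\le\ell$. Let $Q$ be a linear contraction of $\cH$, and put $h(x)=G(Q\ev_x,\cdot)$. There is an unbiased estimate of $G(Q\theta,\dots,Q\theta)$ whose error has $\|\cdot\|_\ell\le r$, at price
\[
\lesssim1+\cost(Q)+4^r\cost(h).
\]
\end{lemma}
\begin{proof}
Let $\eta=Q\theta$. We construct estimates $\eta_1,\dots,\eta_r$ of $\eta$ in turn. At step $i$, define the linear maps
\[
V_iu=G(\eta_1,\dots,\eta_{i-1},u,\cdot),\qquad D_i=(I+V_i^*V_i)^{1/2}.
\]
Apply Lemma~\ref{lem:vector} to $H=D_iQ$ and set $\eta_i=D_i^{-1}Y$. Conditionally on the earlier steps, $\xi_i=\eta_i-\eta$ is centered and
\begin{equation}\label{eq:xi}
\|\ip w{\xi_i}\|_\ell\le\|D_i^{-1}w\|\le\|w\|\qquad\text{for all }w.
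\end{equation}
The output is $G(\eta_1,\dots,\eta_r)$.

\emph{Error.} By telescoping, the error is $\sum_i\ip{V_i^*\eta^{\otimes(r-i)}}{\xi_i}$. Each term is centered. Since $D_i^{-1}V_i^*$ is a contraction and $\|\eta\|\le1$, each term has $\|\cdot\|_\ell\le1$ by~\eqref{eq:xi}.

\emph{Price.} Let $U$ be a linear map determined before step $i$. Apply~\eqref{eq:xi} to each row of $U$, and Minkowski's inequality to the sum of squares. This gives $\|U\xi_i\|_\ell\le\|U\|_{\rm HS}$ conditionally, and so $\|U\eta_i\|_\ell\le2\|U\|_{\rm HS}$. For $i<r$, take $Uu=G(\eta_1,\dots,\eta_{i-1},u,Q\ev_x,\cdot)$. Then $U\eta_i=V_{i+1}Q\ev_x$, and $\|U\|_{\rm HS}=\|V_iQ\ev_x\|$ by symmetry. By induction,
\[
\|V_iQ\ev_x\|_\ell\le2^{i-1}\|h(x)\|.
\]
Finally, $\|D_iQ\ev_x\|^2=\|Q\ev_x\|^2+\|V_iQ\ev_x\|^2$. So~\eqref{eq:c1} gives $\|\cost(D_iQ)\|_{\ell/2}\le\cost(Q)+4^{i-1}\cost(h)$. Sum over $i$.
\end{proof}

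\subsection{Correcting a block}

The next lemma corrects a proposed sequence of answers. It needs only estimates of sums, and never learns the individual likelihood ratios.

\begin{lemma}\label{lem:reject}
Let $\nu$ and $\mu$ be laws of a finite sequence $\omega=(\omega_t)$, with $d\mu/d\nu=\prod_t(1+z_t)$. Suppose that under $\nu$ the $z_t$ are martingale differences whose conditional variances always sum to at most $1/64$. Suppose also that, for each fixed set $S$ of times, a procedure takes $\omega$ and returns $\hat z(S)$ with
\[
\E[\hat z(S)\mid\omega]=\sum_{t\in S}z_t,\qquad \|\hat z(S)\|_\ell\le\frac1{100\ell},
\]
at price at most $N$. The moment and the price are computed with $\omega\sim\nu$.

Then there is a test that uses at most $C\ell^2N$ linear coins and accepts every $\omega$ with probability at least $1-1/\ell$. The law of $\omega\sim\nu$ conditioned on acceptance is within negligible distance of $\mu$.
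\end{lemma}
\begin{proof}
Let $E_d(t)$ be the $d$th elementary symmetric polynomial in $z_1,\dots,z_t$, and let $E_d$ be its final value. Thus $d\mu/d\nu=\sum_{d\ge0}E_d$. For $d\ge1$, $E_d(t)=\sum_{u\le t}z_uE_{d-1}(u-1)$ is a martingale. Doob's inequality gives
\[
\E\max_tE_d(t)^2\le\tfrac4{64}\,\E\max_tE_{d-1}(t)^2,
\]
so $\|E_d\|_2\le4^{-d}$.

For each $1\le d\le\ell/2$, color the times independently and uniformly with $d$ colors. Let $S_{d,1},\dots,S_{d,d}$ be the color classes. Using independent runs of the procedure, form
\[
\hat R=1+\sum_{d=1}^{\ell/2}\frac{d^d}{d!}\prod_{i=1}^d\hat z(S_{d,i}).
\]
A given set of $d$ times receives distinct colors with probability $d!/d^d$. Hence $\E[\hat R\mid\omega]=\sum_{d\le\ell/2}E_d$. By $d^d/d!\le e^d$ and H\"older's inequality, $\|\hat R-1\|_2\le1$.

Call a run bad if it needs more than $e^2N$ coins or returns a value above $e/(100\ell)$ in absolute value. By Markov's inequality, some run is bad with probability at most $\ell^2e^{-\ell}$. As soon as this happens, stop and set $\bar R=1$. Otherwise set $\bar R=\hat R$. In both cases $|\bar R-1|\le1/(10\ell)$. Accept with probability $\bar R/(1+1/(10\ell))$.

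The accepted law has density proportional to $\E[\bar R\mid\omega]$. By Cauchy--Schwarz,
\[
\E_\nu\big|\E[\bar R\mid\omega]-d\mu/d\nu\big|\le\ell e^{-\ell/2}+\sum_{d>\ell/2}4^{-d},
\]
which is negligible. Normalizing the density at most doubles this distance.
\end{proof}

We use the test by proposing sequences until one is accepted. The expected number of proposals is at most $(1-1/\ell)^{-1}$. If each proposal is only within distance $\zeta$ of $\nu$, coupling the proposals shows that the error grows by at most $\zeta/(1-1/\ell)$.

\section{Algorithm for a general user-level protocol}\label{sec:main}

This section proves Proposition~\ref{prop:user}.

\subsection{Reduction to weak coins}

A \emph{weak coin} for $\phi:[k]^m\to[-\eps,\eps]$ is a sign with mean $\p^{\otimes m}\phi/((\ell+1)\Lambda)$.

Consider a user with channel $W$. Fix an input $\x_0$, and let $w_y(\x)\in[e^{-\eps},e^\eps]$ be the density of $W(\cdot\mid\x)$ with respect to $W(\cdot\mid\x_0)$ at $y$. Draw $y\sim W(\cdot\mid\x_0)$ and keep it with probability $\p^{\otimes m}w_y/4$. An attempt succeeds with probability $1/4$, and a kept $y$ has the law of the user's message. So $4\ell$ attempts suffice, up to negligible error.

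The probability of keeping $y$ lies in $[1/(4e),e/4]$. Average $C\ell^3\Lambda^2$ weak coins for $\phi=(w_y-1)/2$ to estimate it without bias. By Hoeffding's inequality and Lemma~\ref{lem:round}, this implements the decision with negligible error.

It therefore suffices to simulate an algorithm that tosses $\lesssim s/\eps^2$ weak coins. Draw and fix its random seed. Its $t$th question $\phi_t$ is then a function of the earlier answers $y_1,\dots,y_{t-1}$. Let $b=\lceil1/\eps^2\rceil$. Pad with zero questions so that there are $2^Jb$ in all, where $1\le J\le\ell$ and $2^J\lesssim s$.

\begin{lemma}\label{lem:question}
For every $\phi:[k]^m\to[-\eps,\eps]$ there are symmetric $r$-linear forms $T_r$, $1\le r\le\ell$, that do not depend on $\p$ and have the following properties. Define a polynomial $F$ and an operator $M\succeq0$ by
\[
F(u)=\q^{\otimes m}\phi+\sum_rT_r(u,\dots,u),\qquad \ip u{Mu}=\sum_r4^r\|T_r(u,\cdot)\|^2 .
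\]
Then:
\begin{enumerate}
\item[(a)] $|\p^{\otimes m}\phi-F(\theta)|\le e^{-\ell}$;
\item[(b)] $\tr M=\sum_r4^r\|T_r\|^2\le e^{4B}\eps^2$, and $\ip{\ev_x}{M\ev_x}\le4me^{4B}\eps^2$ for all $x$;
\item[(c)] $|F(u)-F(v)|\le\|M^{1/2}(u-v)\|$ whenever $\|u\|,\|v\|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may symmetrize $\phi$. Let $\phi(\x)=\sum_{S\subseteq[m]}\phi_{|S|}(\x_S)$ be its Hoeffding decomposition under $\q$. Orthogonality, applied to $\phi$ and to $\phi(x,\cdot)-\E_{X\sim\q}\phi(X,\cdot)$, gives
\[
\binom mr\|\phi_r\|^2\le\eps^2,\qquad \binom{m-1}{r-1}\|\phi_r(x,\cdot)\|^2\le4\eps^2 .
\]
Let $T_r$ be the form with kernel $\binom mr(B/m)^{r/2}\phi_r$, and $T_r=0$ for $r>m$. Then
\[
\|T_r\|^2\le\eps^2B^r/r!,\qquad \|T_r(\ev_x,\cdot)\|^2\le4m\eps^2B^r/r!,
\]
which proves (b). Expanding the density $\prod_j(1+\sqrt{B/m}\,\theta(x_j))$ gives $\p^{\otimes m}\phi=\q^{\otimes m}\phi+\sum_{r\ge1}T_r(\theta,\dots,\theta)$. For $r>\ell$ we have $B^r/r!\le e^{-4r}$, which proves (a). For (c), telescoping bounds the left side by $\sum_rr\|T_r(u-v,\cdot)\|$. Now use Cauchy--Schwarz and $\sum_rr^24^{-r}<1$.
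\end{proof}

Write $T_{t,r}$, $F_t$ and $M_t$ for the objects attached to $\phi_t$. They are known before the answer $y_t$.

\subsection{Splitting a question across time scales}

For $0\le j\le J$, divide time into consecutive \emph{level-$j$ blocks} of length $2^jb$. For $j\ge1$, let $A_{t,j}$ be the sum of $M_u$ over the times $u\le t$ in the level-$j$ block containing $t$. Put
\[
P_{t,j}=I-(I+A_{t,j})^{-1}\quad(j\ge1),\qquad P_{t,0}=0 .
\]
One can view $P_{t,j}$ as a soft projection onto the directions that the block has asked about so far. We have $0\preceq P_{t,j}\preceq I$, and $P_{t,j}\preceq A_{t,j}$ for $j\ge1$. Since inversion reverses the operator order, $P_{t,j}$ increases with $j$, and with $t$ inside a block.

\begin{lemma}\label{lem:ridge}
Consider a level-$j$ block with $j\ge1$, and let $A$ be the sum of its $M_t$. For every sequence of answers, the sums over this block satisfy
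\[
\sum_t(I-P_{t,j})M_t(I-P_{t,j})\preceq I,\qquad \sum_tP_{t,j}M_tP_{t,j}\preceq4A .
\]
\end{lemma}
\begin{proof}
Let $R_t=I-P_{t,j}$, and take $R=I$ just before the block starts. Then $M_t=R_t^{-1}-R_{t-1}^{-1}$, so
\[
R_{t-1}-R_t-R_tM_tR_t=(R_{t-1}-R_t)R_{t-1}^{-1}(R_{t-1}-R_t)\succeq0 .
\]
Summing gives $\sum_tR_tM_tR_t\preceq I-(I+A)^{-1}$, which is below both $I$ and $A$. The second claim follows from $P_{t,j}M_tP_{t,j}\preceq2M_t+2R_tM_tR_t$.
\end{proof}

Define the pieces of the $t$th question by
\[
\delta_{t,0}=F_t(0),\qquad \delta_{t,j}=F_t(P_{t,j}\theta)-F_t(P_{t,j-1}\theta)\quad(1\le j\le J).
\]
By Lemmas~\ref{lem:question} and~\ref{lem:ridge}, on every level-$j$ block,
\begin{equation}\label{eq:resid}
\sum_t\big(F_t(\theta)-F_t(P_{t,j}\theta)\big)^2\le
\begin{cases}1,&j\ge1,\\ 2e^{4B},&j=0.\end{cases}
\end{equation}
Consequently, on every level-$j$ block with $j\ge1$,
\begin{equation}\label{eq:pieces}
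\sum_t\delta_{t,j}^2\le10e^{4B}.
\end{equation}

We now define processes $\mathsf E_0,\dots,\mathsf E_J$. At time $t$, process $\mathsf E_j$ draws a label $\lambda_t$ uniformly from $\{0,\dots,\ell\}$. It then draws a sign $y_t$, with mean $\delta_{t,\lambda_t}/\Lambda$ if $\lambda_t\le j$ and mean $0$ otherwise. The algorithm being simulated sees only the signs.

Process $\mathsf E_0$ does not depend on $\p$. In $\mathsf E_J$, the conditional mean of $y_t$ is $F_t(P_{t,J}\theta)/((\ell+1)\Lambda)$. Compare this with the process whose conditional means are $F_t(\theta)/((\ell+1)\Lambda)$. By the chain rule and~\eqref{eq:resid}, the Kullback--Leibler divergence between the two sign sequences is at most $2/\Lambda^2$. By Pinsker's inequality and Lemma~\ref{lem:question}(a), the signs of $\mathsf E_J$ are within $1/\Lambda\le\beta/10$ of true weak coins, up to negligible error. It remains to sample $\mathsf E_J$.

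\subsection{Passing from one scale to the next}

Fix $j\ge1$, a level-$j$ block, and any history before it. Let $\nu$ and $\mu$ be the laws of the labels and signs in the block under $\mathsf E_{j-1}$ and $\mathsf E_j$. Then
\[
\frac{d\mu}{d\nu}=\prod_t(1+z_t),\qquad z_t=\frac{\sigma_t\delta_{t,j}}\Lambda,\qquad \sigma_t=y_t\mathbf 1\{\lambda_t=j\}.
\]
Under $\nu$, each $\sigma_t\in\{0,\pm1\}$ is symmetric given the past. We need a moment bound for sums with these signs.

\begin{lemma}\label{lem:contract}
Let $g_0=0$ and $g_t=\mathcal U_tg_{t-1}+\sigma_tv_t$ in a Hilbert space. Suppose the linear contractions $\mathcal U_t$ and the vectors $v_t$ are determined by the past, and $\sum_t\|v_t\|^2\le V$ always. Then under $\nu$, $\|g_t\|_\ell\le C\sqrt{\ell V}$.
\end{lemma}
\begin{proof}
The function $a\mapsto\cosh\sqrt a$ is convex. So for fixed norms, the average of $\cosh\|u+v\|$ and $\cosh\|u-v\|$ is largest when $u$ and $v$ are parallel. It then equals $\cosh\|u\|\cosh\|v\|$. It follows that $\cosh(a\|g_t\|)\exp(-\frac{a^2}2\sum_{u\le t}\|v_u\|^2)$ is a supermartingale for each $a>0$. Hence $\Pr[\|g_t\|\ge x]\le2e^{-x^2/(2V)}$, and the claim follows by integration.
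\end{proof}

\begin{lemma}\label{lem:level}
The hypotheses of Lemma~\ref{lem:reject} hold for $\nu$ and $\mu$, with $N\lesssim2^j$.
\end{lemma}
\begin{proof}
The variance condition follows from~\eqref{eq:pieces}. Fix a set $S$ of times. The quantity $\Lambda\sum_{t\in S}z_t$ is a signed sum of the $2\ell$ numbers
\begin{equation}\label{eq:target}
\sum_{t\in S}\sigma_tT_{t,r}(P_{t,i}\theta,\dots,P_{t,i}\theta),\qquad i\in\{j-1,j\},\quad1\le r\le\ell .
\end{equation}
Fix $i$ and $r$. We put~\eqref{eq:target} in the form required by Lemma~\ref{lem:poly}.

Let $Q_t=P_{t,j}^{1/2}$, taken to be $0$ just before the block starts. We have $Q_{t-1}^2\preceq Q_t^2$ and $P_{t,i}^2\preceq P_{t,i}\preceq Q_t^2$. So there are contractions $U_t$ and $K_t$, determined by the past, with
\[
Q_{t-1}=U_tQ_t,\qquad P_{t,i}=K_tQ_t .
\]
Indeed, these identities define them on the range of $Q_t$, and we extend them by zero. For a form $T$ and a contraction $U$, let $T\circ U$ be the form that applies $U$ to every argument before applying $T$. Note that $\|T\circ U\|\le\|T\|$. Starting from zero, define symmetric forms
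\[
G_t=G_{t-1}\circ U_t+\sigma_t\mathbf 1\{t\in S\}\,T_{t,r}\circ K_t .
\]
By induction, $G_t\circ Q_t=\sum_{u\in S,\,u\le t}\sigma_uT_{u,r}\circ P_{u,i}$. If $G$ and $Q$ are the values at the end of the block, then~\eqref{eq:target} equals $G(Q\theta,\dots,Q\theta)$. The simulator can compute $G$ and $Q$ from the labels and signs.

We bound the price in Lemma~\ref{lem:poly}. Let $A$ be the sum of the $M_t$ in the block, and let $\Gamma=2^{j+1}e^{4B}$. By Lemma~\ref{lem:question}(b), always
\[
\tr A\le\Gamma,\qquad \ip{\ev_x}{A\ev_x}\le4m\Gamma .
\]
Since $Q^2\preceq A$, we get $\cost(Q)\le5\Gamma$. Next, $\sum_t\|T_{t,r}\|^2\le4^{-r}\Gamma$, so Lemma~\ref{lem:contract} gives $\|G\|_\ell^2\le C\ell4^{-r}\Gamma$.

For each $x$, the forms $h_t(x)=G_t(Q_t\ev_x,\cdot)$ satisfy
\[
h_t(x)=h_{t-1}(x)\circ U_t+\sigma_t\mathbf 1\{t\in S\}\,T_{t,r}(P_{t,i}\ev_x,\cdot)\circ K_t .
\]
Apply Lemma~\ref{lem:ridge} to the block if $i=j$, and to its two halves if $i=j-1\ge1$. The case $i=0$ is trivial. We obtain
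\[
\sum_t\|T_{t,r}(P_{t,i}\ev_x,\cdot)\|^2\le4^{-r}\sum_t\ip{\ev_x}{P_{t,i}M_tP_{t,i}\ev_x}\le16\cdot4^{-r}m\Gamma .
\]
By Lemma~\ref{lem:contract}, $h(x)=G(Q\ev_x,\cdot)$ has $\|h(x)\|_\ell^2\le C\ell4^{-r}m\Gamma$. Also $\q\|h\|^2\le\|G\|^2$. So~\eqref{eq:c2} gives $\|4^r\cost(h)\|_{\ell/2}\le C\ell\Gamma$. Lemma~\ref{lem:poly} therefore estimates~\eqref{eq:target} at price $\lesssim2^j$.

Combine the $2\ell$ estimates and divide by $\Lambda$ to obtain $\hat z(S)$. It is unbiased given the labels and signs. By Lemma~\ref{lem:contract} and~\eqref{eq:pieces},
\[
\Lambda\|\hat z(S)\|_\ell\le2\ell^2+\Big\|\sum_{t\in S}\sigma_t\delta_{t,j}\Big\|_\ell\le2\ell^2+C\sqrt\ell\,e^{2B}\le\frac\Lambda{100\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:user}]
To sample a level-$j$ block of $\mathsf E_j$ from a given history, proceed as follows.
\begin{enumerate}
\item If $j=0$, sample it directly. This uses no coins.
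\item If $j\ge1$, recursively sample its first half and then its second half under $\mathsf E_{j-1}$.
\item Apply the test from Lemmas~\ref{lem:reject} and~\ref{lem:level}. If it rejects, discard both halves and return to step 2.
\end{enumerate}
Only the simulated history is rewound. Every linear coin is fresh.

Let $N_j$ be the expected number of coins and $\zeta_j$ the total variation error, each maximized over blocks and histories. Then $N_0=\zeta_0=0$ and
\[
N_j\le\frac{2N_{j-1}+\Lambda^C2^j}{1-1/\ell},\qquad \zeta_j\le\frac{2\zeta_{j-1}}{1-1/\ell}+\zeta,
\]
with $\zeta$ negligible. Since $J\le\ell$, we have $(1-1/\ell)^{-J}\le4$. Thus $N_J\le4J\Lambda^C2^J\lesssim s$, and $\zeta_J\le4\cdot2^J\zeta$ is negligible.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We prove Theorem~\ref{thm:lower}. The lower bounds in (a) and (b) hold for arbitrary one-bit channels. Below, $N$ is the number of single-sample users.

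\paragraph{Dependence on $B$.} Part (a) uses a version of Shamir's hide-and-seek problem~\cite{Shamir}. Let $k$ be the largest power of two with $k\le e^{B/16}$. Let $\q$ be uniform and $\alpha=\sqrt{B/m}\le1/2$. Let $h_2,\dots,h_k$ be the nonconstant rows of the Sylvester Hadamard matrix, and put $\p_i=\q(1+\alpha h_i)\in\cB(\q,B)$. The task is to distinguish $\q$ from $\{\p_i\}$.

A user checks whether some $h_i$ has empirical mean at least $\alpha/2$. By Hoeffding's inequality this errs with probability at most $ke^{-B/8}\le1/4$. A majority vote over $O(1/\eps^2)$ randomized responses solves the task.

For a one-bit channel let $g=W(1\mid\cdot)$ and $\pi=\q g$. Since $\p_i\ge\q/2$, Parseval's identity gives
\[
\sum_i{\rm KL}\big(\Bern(\pi)\,\|\,\Bern(\p_ig)\big)\le\frac{4\alpha^2\sum_i\ip g{h_i}^2}{\pi(1-\pi)}\le4\alpha^2 .
\]
By the chain rule and Pinsker's inequality, a successful protocol has $4\alpha^2N\ge2(k-1)/9$. Hence $N/m\ge ck/B=e^{\Omega(B)}$.

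\paragraph{Dependence on the budget.} For (c), test $\q=\Bern(\frac1{2m})$ against $\p=\Bern(\frac1{2m}+\Delta)$, where $\Delta=1/(2m\sqrt s)$. Here $m\chi^2(\p\|\q)\le1$. The probability that a user sees at least one $1$ differs by at least $m\Delta/e$ between the two cases, so size $O(s)$ suffices. For an $\eps'$-LDP channel with output densities $w_0,w_1$, the $\chi^2$-divergence between the two output laws is at most
\[
\Delta^2\int\frac{(w_1-w_0)^2}{\min(w_0,w_1)}\le2e^{\eps'}\Delta^2 .
\]
The chain rule and Pinsker's inequality give $N\ge csm^2e^{-\eps'}$.

\paragraph{Dependence on $k$.} For (b), let $d=k/2$ and $\alpha^2=k/(m\sqrt s)\le1/4$. For $z\in(-1,1)^d$ put
\[
\p_z(2i-1)=\frac{1+\alpha z_i}k,\qquad \p_z(2i)=\frac{1-\alpha z_i}k .
\]
The task is to estimate $\psi=\|z\|^2$ within $c_2\sqrt k$, for a small constant $c_2$. The user-level protocol counts collisions and is given in Appendix~\ref{app:rest}.

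For the lower bound, draw the $z_i$ independently with density proportional to $e^{-v(z_i)}=(1-z_i^2)^4$. Then $v''\ge8$ and $\E v''(z_i)\le C$. Consider a protocol with $N\le k^2/\alpha^2$, and fix its seed. Given the transcript, the likelihood is proportional to $\prod_t(1+\ip{a_t}z)$, where inner products are now Euclidean and
\[
a_{t,i}=\alpha\,\frac{W_t(y_t\mid2i-1)-W_t(y_t\mid2i)}{\sum_xW_t(y_t\mid x)} .
\]
We have $|\ip{a_t}z|\le1/2$ and $\|a_t\|^2\le\alpha^2/\sum_xW_t(y_t\mid x)$. Each of the two values $y$ has conditional probability at most $\frac3{2k}\sum_xW_t(y\mid x)$. So $\E\|a_t\|^2\le3\alpha^2/k$, and $A=\sum_ta_ta_t^\top$ has $\E\tr A\le3k$.

The posterior density is $e^{-V}$, with
\[
8I\preceq\nabla^2V\preceq{\rm diag}(v''(z_i))+4A .
\]
The Brascamp--Lieb inequality~\cite{BL} bounds the covariance of a density $e^{-V}$ by $\E(\nabla^2V)^{-1}$ when $\nabla^2V\succ0$. So the posterior covariance satisfies $\Sigma\preceq I/8$.

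Let $w$ be $z$ minus its posterior mean, and let $U=\ip w{\nabla V}-d$. Under the posterior, integration by parts gives $\E[Uh]=\E\ip w{\nabla h}$ for $h=1,\psi,U$. It also gives $\E\|\nabla V\|^2=\E\tr\nabla^2V$. The boundary terms vanish because the density has a zero of order four there. Averaging over transcripts, for any estimator $\hat\psi$ we obtain
\[
\E[U(\psi-\hat\psi)]=2\,\E\tr\Sigma,\qquad
\E U^2=d+\E\ip w{\nabla^2V\,w}\le d+4\sum_i\E v''(z_i)+4\,\E\tr(A\Sigma)\le Ck .
\]
Also $d=\E\ip w{\nabla V}\le(\E\tr\Sigma)^{1/2}(Ck)^{1/2}$, so $\E\tr\Sigma\ge ck$. Cauchy--Schwarz now yields $\E(\psi-\hat\psi)^2\ge c_1k$ for a constant $c_1>0$.

Suppose a protocol solves the task with probability $2/3$. Take the median of $r$ independent runs, and project it onto the interval $\E\psi\pm C_2\sqrt k$. By Hoeffding's inequality, applied to $\psi$ and to the median, the mean squared error is at most
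\[
Ck\big(e^{-cC_2^2}+c_2^2+C_2^2e^{-cr}\big).
\]
This is below $c_1k$ for suitable constants $C_2$, $c_2$ and $r$. So the $r$ runs together use more than $k^2/\alpha^2=mk\sqrt s$ users, which proves the lower bound.

\begin{thebibliography}{99}
\bibitem{ACLST21} J. Acharya, C. Canonne, Y. Liu, Z. Sun, H. Tyagi. Distributed estimation with multiple samples per user: sharp rates and phase transition. NeurIPS, 2021.
\bibitem{ACLST22} J. Acharya, C. Canonne, Y. Liu, Z. Sun, H. Tyagi. Interactive inference under information constraints. \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{ALS} J. Acharya, Y. Liu, Z. Sun. Discrete distribution estimation under user-level local differential privacy. AISTATS, 2023. arXiv:2211.03757.
\bibitem{AYZ} N. Alon, R. Yuster, U. Zwick. Color-coding. \emph{J. ACM}, 1995.
\bibitem{AW} K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 2001.
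\bibitem{BBCR} B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. STOC, 2010.
\bibitem{BS} R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.
\bibitem{BKW} A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{J. ACM}, 2003.
\bibitem{BL} H. Brascamp, E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 1976.
\bibitem{BM} M. Braverman, J. Mao. Simulating noisy channel interaction. ITCS, 2015.
\bibitem{Bun} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC, 2023.
\bibitem{Burk} D. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158, 1988.
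\bibitem{BRS} C. Butucea, A. Rohde, L. Steinberger. Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. \emph{Ann. Statist.}, 2023.
\bibitem{CGS} C. Canonne, A. Gentle, V. Singhal. Uniformity testing under user-level local privacy. arXiv:2510.18379, 2025.
\bibitem{FG} V. Feldman, B. Ghazi. On the power of learning from $k$-wise queries. ITCS, 2017.
\bibitem{GKKMMZ} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. NeurIPS, 2023.
\bibitem{GKKMS} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. On computing pairwise statistics with local differential privacy. NeurIPS, 2023.
\bibitem{Giles} M. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 2008.
\bibitem{KLNRS} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? \emph{SIAM J. Comput.}, 2011.
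\bibitem{KBY} A. Kent, T. Berrett, Y. Yu. Rate optimality and phase transition for user-level local differential privacy. arXiv:2405.11923, 2024.
\bibitem{Shamir} O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.
\bibitem{YB} M. Ye, A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{Zhao} P. Zhao, L. Shen, R. Fan, Q. Li, H. Wu, J. Wu, Z. Liu. Learning with user-level local differential privacy. arXiv:2405.17079, 2024.
\end{thebibliography}

\appendix

\section{Missing proofs for Theorem~\ref{thm:main}}\label{app:easy}

\subsection{Producing a linear coin}

Call an estimate of a number $a$ \emph{accurate} if it is within negligible total variation distance of an unbiased estimate $\hat a$ with $\|\hat a-a\|_\ell\le1/100$. The next two lemmas hold for every $\p\in\Delta_k$. The first follows the localization and refinement scheme of~\cite{ALS}.

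\begin{lemma}\label{lem:stat}
Let $Z$ be a statistic of $m$ samples with $|\E Z|\le e^\ell$ and $\|Z-\E Z\|_\ell\le1$. An accurate estimate of $\E Z$ can be obtained from $\ell^C/\eps^2$ users, each of whom compares $Z$ with a threshold and answers by $\eps$-LDP randomized response.
\end{lemma}
\begin{proof}
\emph{Localization.} Run binary search on $[-e^\ell,e^\ell]$. At a midpoint $a$, estimate $\Pr[Z\ge a]$ within $1/8$ using $C\ell/\eps^2$ users, and move right if the estimate is at least $1/2$. Except with negligible probability, Chebyshev's inequality shows that $\E Z$ stays within $2$ of the current interval. After $O(\ell)$ steps we have $a_0$ with $|a_0-\E Z|\le3$.

\emph{Refinement.} Give each further user an independent uniform threshold in $[a_0-6,a_0+6]$. By Lemma~\ref{lem:round} with $d=1/4$, the true answer is within $e^{-\ell}$ of $\Bern((\E Z-a_0+6)/12)$. Debias and average $C\ell/\eps^2$ responses.
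\end{proof}

\begin{lemma}\label{lem:sum}
Suppose $\p f^2\le1$ and $\max|f|\le\sqrt m$. An accurate estimate of $\sqrt m\,\p f$ can be obtained at size $\ell^C$, both in $\Thr$ and in $\Single$.
\end{lemma}
\begin{proof}
The statistic $Z=m^{-1/2}\sum_jf(X_j)$ has $\|Z-\E Z\|_\ell\le C\ell$ by Bernstein's inequality. For $\Thr$, apply Lemma~\ref{lem:stat} to $Z/(C\ell)$, rescale, and average $C\ell^4$ copies.

For $\Single$, write $f=\sum_aag_a$, where $a\in\{\pm1,\pm2,\pm4,\dots\}$ and $|a|<2\sqrt m$. Here $g_a=f/a$ where $f/a\in(1/2,1]$, and $g_a=0$ elsewhere. For $|a|=1$ we use the interval $(0,1]$ instead. Then $\sum_aa^2g_a\le2f^2+1$.

For each $a$, ask $m$ users to answer yes with probability $g_a(X)$. A debiased response has mean $\p g_a$, absolute value at most $2$, and variance at most $4\p g_a+1/m$. Multiply each response by $a/\sqrt m$ and add them all. The sum has mean $\sqrt m\,\p f$, variance $O(1)$ and terms of size $O(1)$. Its error therefore has $\|\cdot\|_\ell\le C\ell$. Average $C\ell^4$ copies.
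\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coin}]
Let $\cost(f)\le1$ and $\bar f=f\,\mathbf 1\{|f|\le e\sqrt m\}$. Since $\q|f|^\ell\le m^{\ell/2}$, we have $\|f-\bar f\|^2\le me^{2-\ell}$. So replacing $f$ by $\bar f$ changes the coin negligibly. Moreover,
\[
\p\bar f^2=\q\bar f^2+\sqrt{B/m}\,\ip{\bar f^2}\theta\le1+e\sqrt B\le e^2B .
\]
Apply Lemma~\ref{lem:sum} to $\bar f/(e\sqrt B)$ and subtract the known contribution of $\q$. This gives an accurate estimate of $\ip{\bar f}\theta/e$. Now use Lemma~\ref{lem:round} with $\mu=\frac12+\frac14\ip{\bar f}\theta$ and $d=1/4$.
\end{proof}

\subsection{Simulating single-sample users}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Fix the seed. Let $g_t=W_t(1\mid\cdot)$ and $\pi_t=\q g_t$. By relabeling the answer, assume $\pi_t\le1/2$. Call the question \emph{rare} if $\pi_t\le\Lambda^2/m$.

\emph{Rare questions.} Here $\cost(g_t)\le2\Lambda^2/m$ and $\p g_t\le\pi_t+\sqrt{B\pi_t/m}\le2\Lambda^2/m$. Put $a=\min(1,3\Lambda^2/m)$, so that $\frac1{4m}\le\p g_t\le a-\frac1{4m}$. With probability $1-a$, answer $0$. Otherwise compute the basic estimate for the function $C\sqrt{\ell Bm}\,g_t$. This uses $\lesssim1$ coins and yields an unbiased estimate of $\p g_t$ whose error has $\|\cdot\|_\ell\le1/(4em)$. Divide it by $a$ and apply Lemma~\ref{lem:round}. The answer has negligible error and uses $\lesssim1/m$ coins in expectation.

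\emph{Other questions.} These exist only if $m>2\Lambda^2$. In that case, use blocks of $\lceil m/\Lambda^2\rceil\le2m/\Lambda^2$ questions. In a proposed block, answer the rare questions as above and draw $y_t\sim\Bern(\pi_t)$ for the others. Let $\nu$ be the law of the proposal when the rare answers are exact. The true law has density $\prod_t(1+\ip{f_t}\theta)$ with respect to $\nu$, where $f_t=0$ for rare questions and otherwise
\[
f_t=\sqrt{\frac Bm}\;\frac{y_t-\pi_t}{\pi_t(1-\pi_t)}\;g_t .
\]
The $f_t$ are martingale differences under $\nu$. Let $\gamma_t=(y_t-\pi_t)^2/(m\pi_t)$, with $\gamma_t=0$ for rare questions. Then
\[
\|f_t\|^2\le4B\gamma_t,\qquad f_t(x)^2/m\le4B\gamma_t,\qquad 0\le\gamma_t\le\Lambda^{-2},\qquad \E[\gamma_t\mid\text{past}]\le1/m .
\]
So the conditional variances of the $\ip{f_t}\theta$ sum to at most $8B/\Lambda^2$ on a block. Using $e^x\le1+2x$ on $[0,1]$, we also get $\E\exp(\Lambda^2\sum_t\gamma_t)\le e^4$. Hence $\|\sum_t\gamma_t\|_{\ell/2}\le C\ell/\Lambda^2$.

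For a fixed set $S$, put $f=\Lambda\sum_{t\in S}f_t$. By~\eqref{eq:burk} and~\eqref{eq:c2}, $\|\cost(f)\|_{\ell/2}\le CB\ell^3$. Let $\hat z(S)$ be the basic estimate of $\ip f\theta$, divided by $\Lambda$. It has price $\lesssim1$, and $\|\hat z(S)\|_\ell\le C\sqrt{B\ell^3}/\Lambda\le1/(100\ell)$. So Lemma~\ref{lem:reject} corrects the block.

There are at most $s\Lambda^2+1$ blocks, and each is proposed at most twice in expectation. The expected number of coins, including those for rare questions, is $\lesssim s$.
\end{proof}

\section{Missing proofs for the remaining results}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Define $\ell$ with $B=32$ and with $s+k^2$ in place of $s$. We find a distribution $\q$ with $\p\in\cB(\q,32)$, except with negligible probability, at size $k^2\ell^C$ in either $\Thr$ or $\Single$. Theorem~\ref{thm:main} with error $\beta/2$ then completes the proof.

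Let $\tau=1/(km)$. We maintain a function $u\ge\p+\tau$, starting from $u\equiv2$. Let $H$ be a Hadamard matrix of order $k'\in[k,2k)$. The functions $f_i(x)=H_{ix}/\sqrt{ku(x)}$ satisfy the hypotheses of Lemma~\ref{lem:sum}. For each $i$, let $y_i$ be the average of $C\ell^2k$ accurate estimates of $\sqrt m\,\p f_i$. Set
\[
\hat\p(x)=\sqrt{\frac{ku(x)}m}\cdot\frac1{k'}\sum_iH_{ix}y_i .
\]
By~\eqref{eq:burk} and Markov's inequality, $|\hat\p-\p|\le\frac18\sqrt{\tau u}$ at every symbol, except with negligible probability. Replace $u$ by $u'=\hat\p+\frac18\sqrt{\tau u}+\tau$.

Let $\rho=u-\p$ and $\rho'=u'-\p$. Since $\rho\ge\tau$,
\[
\tau\le\rho'\le\tau+\tfrac14\sqrt{\tau(\p+\rho)}\le\tau+\tfrac14\sqrt{\tau\p}+\tfrac14\rho .
\]
After $\ell$ rounds, $\rho\le2\tau+\sqrt{\tau\p}$. Hence $\rho^2\le8\tau u$, and $\sigma=\sum_xu(x)\le4$. For $\q=u/\sigma$,
\[
1+\chi^2(\p\|\q)=\sigma\sum_x\frac{(u(x)-\rho(x))^2}{u(x)}\le\sigma\Big(2-\sigma+\frac8m\Big)\le1+\frac{32}m.\qedhere
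\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:item}]
For (i), first apply Theorem~\ref{thm:main} with one sample per user and budget $1$. The result is a one-bit protocol whose response probabilities lie in $[1/4,3/4]$. It is therefore a $\Single$ protocol for the given $m$. Apply Theorem~\ref{thm:main} again, with error $\beta/2$ each time.

For (ii) and (iii), by Proposition~\ref{prop:user} it suffices to produce linear coins. If $\max|f|\le D$, a user can send a sign with mean $f(X)/(3D)$, and this is $1$-LDP. Averaging $C\ell mD^2$ such signs gives an accurate estimate of $\ip f\theta$, which we round by Lemma~\ref{lem:round}.

For (ii), use the truncation $\bar f$ from the proof of Proposition~\ref{prop:coin}, with $D=e\sqrt m$. For (iii), $\cost(f)\le1$ implies $|\ip fv|\le\lambda\,\q|v|$ on $V$. By the Hahn--Banach theorem, some function bounded by $\lambda$ has the same inner products with $V$ as $f$. Use that function, with $D=\lambda$.
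\end{proof}

\begin{proof}[The user-level protocol in Theorem~\ref{thm:lower}(b)]
Take $\ell$ to be an even integer that is a large multiple of $\log(m/\eps)$, and let $\q$ be uniform. A user forms empirical distributions $\hat\p_1,\hat\p_2$ from two disjoint sets of $\lfloor m/2\rfloor$ samples, and computes
\[
Z=m\sqrt k\sum_x(\hat\p_1-\q)(x)\,(\hat\p_2-\q)(x),\qquad \E Z=\frac{2\psi}{\sqrt{sk}} .
\]
We have $\max|\p_z-\q|\le\alpha/k\le1/\sqrt{km}$. Since $m\ge4k$ and $k^{1/\ell}\le e$, Bernstein's inequality gives $\big\|\max|\hat\p_1-\q|\big\|_\ell\le C\ell/\sqrt{km}$.

Apply Hoeffding's inequality to $Z$ given the first set of samples, and then to its conditional mean. This gives $\|Z-\E Z\|_\ell\le C\ell^{3/2}$. Apply Lemma~\ref{lem:stat} to $Z/(C\ell^{3/2})$ and average $Cs\ell^3$ independent estimates. By Chebyshev's inequality, this determines $\E Z$ within $2c_2/\sqrt s$ with probability at least $9/10$. It therefore determines $\psi$ within $c_2\sqrt k$, at size $s\ell^C$.
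\end{proof}

\end{document}
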